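# Minimax-Optimal Learning-Assisted Algorithm Unrolling for Online Optimization with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-Assisted Algorithm Unrolling (LAAU) handles strict budgets by learning the resource prices that drive an optimization layer. With $n$ training episodes of length $N$, its known excess cost bound is exponential in $N$ and decays as $n^{-1/2}$. We determine the optimal rate for strongly convex losses and arbitrarily correlated contexts. For a norm-bounded linear price model with $p$ weights and a $\rho$-Lipschitz budget update, $\rho>1$, the minimax excess cost is
$$\Theta\Big(\sum_{t=1}^N\min\Big\{1,\ \frac pn\ln\Big(1+\frac{\rho^t\sqrt n}{p}\Big)\Big\}\Big).$$
This is at most $O(Np(N+\ln n)/n)$, and an analogous upper bound holds for neural networks. The rate is attained by training two unrolled models jointly and averaging their actions, which preserves every budget constraint. We also show that the quadratic dependence on $N$ is necessary for ReLU networks, and that learners returning a single unrolled model cannot beat $N/\sqrt n$.

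## 1 Introduction

In online optimization with budget constraints (OOBC), an agent serves $N$ requests from fixed stocks of resources. Examples include dividing a server among arriving jobs and allocating wireless bandwidth. The horizon may be short, the requests may be correlated, and no stock may be overdrawn.

Yang and Ren (2023) proposed LAAU for this problem. A machine learning (ML) model predicts Lagrangian multipliers from the current context and the remaining budget, and a convex program turns them into a feasible action. Their main result, Theorem 6.1 together with Proposition 6.2, compares the trained optimizer with the best one in its class. Apart from the training error, the bound has order $N^2\rho_0^N/\sqrt n$, where $\rho_0>1$ is built from the Lipschitz constants of the pipeline. It is therefore informative only with exponentially many episodes.

Covering arguments for recurrent networks (Chen, Li, and Zhao 2019) can be adapted to give roughly $N\sqrt{pN/n}$ for a model with $p$ weights. Neither bound turns the curvature of the loss into a faster rate, and neither comes with a lower bound for OOBC.

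**Contribution.** We find the optimal dependence on $N$, $n$ and $p$ simultaneously, with no logarithmic gap.

- A two-model version of LAAU attains the rate in the abstract (Theorem 6.1). Its complexity term is never of larger order than that of Yang and Ren. It needs $\tilde O(pN/\varepsilon)$ episodes for excess cost $\varepsilon$ per step. The two bounds above require $e^{\Theta(N)}/\varepsilon^2$ and $\tilde O(pN/\varepsilon^2)$ episodes.
- A matching lower bound holds against all learners, even those returning arbitrary history-dependent policies (Theorem 6.3). It uses one resource and a quadratic loss. The factor $N^2$ is also necessary for ReLU networks (Proposition 6.4).
- The change of architecture is necessary: no training rule for a single LAAU model achieves the fast rate (Proposition 6.5).

## 2 Related Works

**Constrained online optimization.** Dual mirror descent (Balseiro, Lu, and Mirrokni 2020) learns prices within one long episode. Recent sample-based allocation methods exploit independence between requests (Teng and Wang 2026; Xu et al. 2026). Xie, Ma, and Xin (2024) allow correlated demands and obtain $n^{-1/2}$ rates for classical inventory policies. We allow correlation and compete with learned prices that react to the remaining budget.

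**Algorithm unrolling and recurrent models.** The closest work is Yang and Ren (2023), whose pipeline and benchmark we keep. Our width estimate for linear models uses the Gaussian average of increments introduced by Maurer (2014). Storing many bits in one weight and reading them by iteration is a classical source of VC lower bounds (Koiran and Sontag 1998). In OOBC the only memory is the budget, so every such operation has a cost. Our constructions must keep that cost below the value of the information retrieved.

**Aggregation.** Averaging predictors gives fast rates for curved losses (Audibert 2007), whereas selection from a nonconvex class generally does not (Lee, Bartlett, and Williamson 1998). Our training objective is the $Q$-aggregation functional (Dai, Rigollet, and Zhang 2012; Lecué and Rigollet 2014) restricted to two equally weighted models. Midpoint estimators appear in Mendelson (2015) and Kanade, Rebeschini, and Vaškevičius (2022). The analysis uses offset processes (Liang, Rakhlin, and Sridharan 2015) and the combination of covering numbers with local Gaussian widths (Mourtada 2023). These tools are known. Our contribution is the minimax characterization for budgeted unrolling.

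## 3 Problem Formulation

An episode $z=(c_1,\dots,c_N,B)$ is drawn from an unknown distribution $\mathcal P$, with $B\in\mathbb B=[0,B_{\max}]^M$. The agent sees $B$ first. At step $t$ it sees $c_t$ and chooses $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $D$. A policy $h$ has cost $L(h)=\sum_tl(x_t,c_t)$. It is *feasible* if $\sum_t g(x_t,c_t)\le B$ coordinatewise in every episode.

**(A1)** The loss $l(\cdot,c)$ is $G$-Lipschitz and $\mu$-strongly convex on $\mathcal X$, with $\mu\ge0$. Each coordinate of $g(\cdot,c)$ is convex and nonnegative.

The training set $S$ consists of $n$ independent episodes. We write $L_n(h)$ for the average cost on $S$ and $L_{\mathcal P}(h)$ for the expected cost.

## 4 Learning-Assisted Algorithm Unrolling

### 4.1 Algorithm Unrolling

For $\lambda\in\mathbb R^M$ and $b\in\mathbb B$, the optimization layer is
$$X(c,\lambda,b)=\arg\min\{l(x,c)+[\lambda]_+^\top g(x,c):x\in\mathcal X,\ g(x,c)\le b\}.$$
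Given a model $f_\theta$ with $\theta\in\Theta$, the LAAU policy $h_\theta$ starts from $b_1^\theta=B$ and runs
$$x_t^\theta=X\big(c_t,f_\theta(b_t^\theta,c_t,t),b_t^\theta\big),\qquad b_{t+1}^\theta=b_t^\theta-g(x_t^\theta,c_t).$$

**(A2)** The layer is well defined and $\Gamma$-Lipschitz in each of $\lambda$ and $b$. The map $g$ is $\Gamma$-Lipschitz in $x$, and every $f_\theta$ is $\Gamma$-Lipschitz in $b$. Every update $b_t^\theta\mapsto b_{t+1}^\theta$ is $\rho$-Lipschitz, where $\rho>1$.

The proofs of Yang and Ren use the same Lipschitz properties. The last one follows from the others, and their growth factor $\rho_0$ is always a valid choice of $\rho$.

We consider two types of model, each with $p$ weights and a size parameter $H$.

- **Type (L).** Here $f_\theta=f_0+\theta^\top\phi$ for a fixed offset $f_0$, with $\|\theta\|_F\le Z$ and $\|\phi\|\le W$. The map $Z\phi$ is $\Gamma$-Lipschitz in $b$. Put $H=ZW\sqrt M$.
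- **Type (P).** Here $\Theta$ lies in the unit ball of some norm on $\mathbb R^p$, and $\theta\mapsto f_\theta(v)$ is $\Lambda$-Lipschitz in that norm for every input $v$. Put $H=\Lambda\sqrt p$.

The linear model of Yang and Ren is type (L) with $f_0=0$. Their networks are type (P). To see this, take depth $K$, layer dimensions at most $u$, spectral norms at most $Z_k$, inputs of norm at most $\beta$, and 1-Lipschitz activations fixing zero. Use the norm $\max_k\|\theta_k\|_2/Z_k$. Replacing one layer at a time gives $\Lambda=K\beta\prod_kZ_k$, so $H\le K^{3/2}u\beta\prod_kZ_k$. This is the size factor in their bound.

### 4.2 Averaging Two Pipelines

The policy $h_{\theta_1,\theta_2}$ simulates $h_{\theta_1}$ and $h_{\theta_2}$ on the observed contexts, each with its own virtual budget starting at $B$. It plays $(x_t^{\theta_1}+x_t^{\theta_2})/2$. This policy is online. It is feasible because both simulated runs are feasible and $g$ is convex.

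## 5 Training the Unrolling Architecture

We train the pair by minimizing
$$\mathcal Q(\theta_1,\theta_2)=\tfrac12L_n(h_{\theta_1,\theta_2})+\tfrac14L_n(h_{\theta_1})+\tfrac14L_n(h_{\theta_2}).$$
Let $(\hat\theta_1,\hat\theta_2)$ be the output of any training procedure, and put $\hat h=h_{\hat\theta_1,\hat\theta_2}$. The training error is $\mathcal E=\mathcal Q(\hat\theta_1,\hat\theta_2)-\inf\mathcal Q$.

**Proposition 5.1 (Offset inequality).** *Let $\|h_\theta-h_{\theta'}\|_n^2$ be the sample average of $\sum_t\|x_t^\theta-x_t^{\theta'}\|^2$. For every $\theta\in\Theta$,*
$$L_n(\hat h)-L_n(h_\theta)\le2\mathcal E-\frac\mu{16}\sum_{j=1}^2\|h_{\hat\theta_j}-h_\theta\|_n^2 .$$

The negative term absorbs sampling noise. The proof is in Appendix A.

## 6 Performance Analysis

**Definition 1.** The excess cost of a policy is $\mathrm{Ex}(h)=L_{\mathcal P}(h)-\inf_{\theta\in\Theta}L_{\mathcal P}(h_\theta)$. The rate function is
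$$\Psi(H)=\sum_{t=1}^N\min\Big\{1,\ \frac pn\ln\Big(1+\frac{\rho^tH\sqrt n}{p}\Big)\Big\}.$$

Throughout, $C$ denotes a universal constant.

**Theorem 6.1.** *Assume (A1) and (A2), and let the model be of type (L) or (P). The policy $\hat h$ is feasible. If $\mu>0$, then for every $\mathcal P$, with probability at least $1-\delta$,*
$$\mathrm{Ex}(\hat h)\le2\mathcal E+\frac{CG^2}{\mu}\Big(\Psi(C_0H)+\frac{N\ln(1/\delta)}n\Big).\tag{1}$$
*For any $\mu\ge0$, with probability at least $1-\delta$,*
$$\mathrm{Ex}(\hat h)\le2\mathcal E+CGDN\sqrt{\frac{p\ln(1+C_0'\rho^NH)+\ln(1/\delta)}n}.\tag{2}$$
*Here $C_0=C_1\mu/G$ and $C_0'=C_1/D$, where $C_1$ depends only on $\Gamma,\rho,M$.*

The theorem follows from a bound for arbitrary model classes. The Gaussian width of a set $A$ is $w(A)=\mathrm E\sup_{a\in A}\langle\zeta,a\rangle$, with $\zeta$ standard Gaussian.

**Proposition 6.2.** *Assume (A1). Suppose that, for each $t$, $\Theta$ is a union of $\mathcal N_t$ sets $\Theta'$ satisfying*
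$$w\big(\{(x_t^\theta(z_i))_{i\le n}:\theta\in\Theta'\}\big)\le w_t$$
*for all episodes $z_1,\dots,z_n$. Fix $\nu>0$ and put $\bar G=G+\nu D$. With probability at least $1-\delta$,*
$$\mathrm{Ex}(\hat h)\le2\mathcal E+\frac{[\nu-\mu]_+ND^2}8+\frac{C\bar G^2N\ln(1/\delta)}{\nu n}+C\sum_{t=1}^N\min\Big\{\bar GD,\ \frac{\bar G^2\ln\mathcal N_t}{\nu n}+\frac{\bar Gw_t}n\Big\}.$$

For the lower bounds, a *learner* is any randomized map from $S$ to a feasible online policy. It knows the model class. All our instances have $M=d=1$, $\mathcal X=[0,3]$, $g(x,c)=x$, $\mu=1$, $G=5$ and $\Gamma=1+\rho$. The constant $c_\rho>0$ depends only on $\rho$.

**Theorem 6.3.** *Let $\rho>1$, $N\ge4$, $n\ge1$ and $p\ge2$. There is a class of type (L) with $H=1$, satisfying (A2), such that every learner $\tilde h$ has*
$$\sup_{\mathcal P}\mathrm E\,\mathrm{Ex}(\tilde h)\ge c_\rho\Psi(H).$$
*The same holds for a class of type (P) with $H=\sqrt p$.*

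**Proposition 6.4 (ReLU networks).** *Let $N\ge4$ and $n,q\ge1$. There is a ReLU network with two hidden layers of width at most $q+O(1)$ and $p=q^2$ trainable weights, of type (P) with $\Lambda=1$ and $\rho=4$, such that every learner has*
$$\sup_{\mathcal P}\mathrm E\,\mathrm{Ex}(\tilde h)\ge C^{-1}N\min\{1,pN/n\}.$$

**Proposition 6.5 (One model is not enough).** *Let $\rho>1$ and $N\ge4$. There is a class of type (L) with $\Theta=[-1,1]$ and $H=1$, satisfying (A2), such that for every $n$ and every rule selecting $\tilde\theta\in\Theta$ from $S$,*
$$\sup_{\mathcal P}\mathrm E\,\mathrm{Ex}(h_{\tilde\theta})\ge c_\rho N/\sqrt n.$$

**Remark 1 (Optimality).** For $H\ge1$ we have $N/n\le\Psi(H)/\ln2$. Also $\Psi(C_0H)\le\max\{1,C_0\}\Psi(H)$. Integrating (1) with $\mathcal E=0$ therefore matches Theorem 6.3 up to a factor independent of $N,n,p$. Optimality is in the worst case over the stated model classes.

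**Remark 2 (Comparison).** The inequality $\ln(1+x)\le x$ gives $\Psi(H)\le\frac\rho{\rho-1}\rho^NH/\sqrt n$. This recovers the complexity term of Yang and Ren without its factor $N^2$. For $H=1$, the two extreme regimes are
$$\Psi(1)\asymp\begin{cases}N\min\{1,\ p(N+\ln(n/p^2))/n\},&n\ge p^2,\\ \rho^N/\sqrt n,&n\ge\rho^{2N}\text{ and }p\ge\rho^N\sqrt n.\end{cases}$$
Thus exponential growth is unavoidable in a bound independent of $p$, but it occurs only with exponentially many weights.

**Remark 3 (Scope).** Yang and Ren assume that either the loss or one constraint is strongly convex. Our sharp result concerns the first case. In the second we obtain only (2), which is polynomial in $N$ but of the familiar parameter-counting form. As in their theorem, the training error is a term in the bound. We do not claim that it can be made small efficiently.

## 7 Conclusion

For strongly convex losses, averaging two unrolled pipelines is minimax optimal in the horizon, the sample size and the number of weights. For a fixed model size it replaces $e^{\Theta(N)}/\sqrt n$ by $\tilde O(N^2/n)$ while keeping the budgets strict.

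# Appendix

## A Proof of Proposition 5.1

Strong convexity at the midpoint gives, for $j=1,2$,
$$\mathcal Q(\hat\theta_j,\theta)\le\tfrac12L_n(h_{\hat\theta_j})+\tfrac12L_n(h_\theta)-\tfrac\mu{16}\|h_{\hat\theta_j}-h_\theta\|_n^2.$$
Insert these bounds in $2\mathcal Q(\hat\theta_1,\hat\theta_2)\le\mathcal Q(\hat\theta_1,\theta)+\mathcal Q(\hat\theta_2,\theta)+2\mathcal E$. The terms $\frac12L_n(h_{\hat\theta_j})$ cancel. ∎

## B Proofs of the Upper Bounds in Section 6

We use four standard facts.

**(F1)** (Sudakov–Fernique.) If $\Phi$ is a $\kappa$-Lipschitz map between subsets of Euclidean spaces, then $w(\Phi(A))\le\kappa w(A)$.

**(F2)** (Vitale 1996.) For bounded $A$, $\ \mathrm E\exp\sup_{a\in A}(\langle\zeta,a\rangle-\|a\|^2/2)\le e^{w(A)}$.

**(F3)** (Talagrand 2014, Chapter 2.) Call $(U_k)_{k\ge0}$ *admissible* if $|U_0|=1$ and $|U_k|\le2^{2^k}$. For finite $A$, every admissible sequence satisfies
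$$w(A)\le C\sup_{a\in A}\sum_k2^{k/2}\mathrm{dist}(a,U_k).$$
Conversely, some admissible sequence of subsets of $A$ makes the supremum at most $Cw(A)$.

**(F4)** A ball of radius $r$ in a $p$-dimensional normed space is covered by $(1+2r/\varepsilon)^p$ balls of radius $\varepsilon$. By Dudley's inequality, a $\kappa$-Lipschitz Euclidean image of a subset of this ball has width at most $C\kappa r\sqrt p$.

### B.1 Proof of Proposition 6.2

It suffices to compare with a fixed $\theta^*$, since the resulting events are nested as $L_{\mathcal P}(h_{\theta^*})$ decreases to the infimum. Write $x_t^*=x_t^{\theta^*}$. Let $P$ and $P_n$ denote expectation and sample average. For a pair $(\theta_1,\theta_2)$ put
$$V_t=\sum_{j=1}^2\|x_t^{\theta_j}-x_t^*\|^2,\qquad F_t=l\Big(\frac{x_t^{\theta_1}+x_t^{\theta_2}}2,c_t\Big)-l(x_t^*,c_t)+\frac\nu{32}V_t.$$
On each episode, $F_t$ is a $\bar G$-Lipschitz function of $(x_t^{\theta_1},x_t^{\theta_2})$ that vanishes at $(x_t^*,x_t^*)$. Hence $F_t^2\le\bar G^2V_t$.

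Since $V_t\le2D^2$, Proposition 5.1 gives, at the trained pair,
$$L_{\mathcal P}(\hat h)-L_{\mathcal P}(h_{\theta^*})\le2\mathcal E+\frac{[\nu-\mu]_+ND^2}8+\sum_t\Big[(P-P_n)F_t-\frac\nu{32}(P+P_n)V_t\Big].$$
With $\kappa=\nu/(32\bar G^2)$, the $t$-th bracket is at most
$$Z_t=\sup_{\theta_1,\theta_2}\big[(P-P_n)F_t-\kappa(P+P_n)F_t^2\big]\le3\bar GD.$$

Set $\eta=2\kappa/\pi$. By Jensen's inequality we may replace $P$ by an independent second sample. Swap paired episodes using independent signs $\epsilon_i$, then separate the two samples by Cauchy–Schwarz. This gives
$$\mathrm Ee^{\eta nZ_t}\le\mathrm E\exp\Big(2\eta\sup_{\theta_1,\theta_2}\sum_i\big[\epsilon_iF_t(z_i)-\kappa F_t(z_i)^2\big]\Big).$$
A second use of Jensen's inequality replaces $\epsilon_i$ by $\sqrt{\pi/2}\,\zeta_i$. By the choice of $\eta$, the exponent becomes $\sup(\langle\zeta,a\rangle-\|a\|^2/2)$, where $a_i=\sqrt{2\pi}\,\eta F_t(z_i)$.

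Split the pairs into $\mathcal N_t^2$ product sets. By (F1), the vectors $a$ from one product set have width at most $2\sqrt{2\pi}\,\eta\bar Gw_t$. Applying (F2) to each set and summing yields
$$\ln\mathrm Ee^{\eta nZ_t}\le\min\{3\eta n\bar GD,\ 2\ln\mathcal N_t+2\sqrt{2\pi}\,\eta\bar Gw_t\}.$$

Hölder's inequality gives $\mathrm E\exp(\frac{\eta n}N\sum_tZ_t)\le\prod_t(\mathrm Ee^{\eta nZ_t})^{1/N}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tZ_t\le\frac1{\eta n}\Big(N\ln\frac1\delta+\sum_t\ln\mathrm Ee^{\eta nZ_t}\Big).$$
Substituting $1/\eta=16\pi\bar G^2/\nu$ completes the proof. ∎

### B.2 Width of the Unrolled Actions

**Lemma B.1.** *Assume (A2) and let $0<r\le1$. Suppose $\Theta'\subseteq\Theta$ lies in a ball of radius $rZ$ for type (L), or radius $r$ for type (P). For any $n$ episodes,*
$$w\big(\{(x_t^\theta(z_i))_{i\le n}:\theta\in\Theta'\}\big)\le C_1\rho^trH\sqrt n,$$
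*where $C_1$ depends only on $\Gamma,\rho,M$.*

*Proof.* The symbol $\lesssim$ hides constants depending only on $\Gamma,\rho,M$. Stack all vectors over the $n$ episodes, which preserves the Lipschitz constants in (A2). Write $f_s^\theta(b)$ for the stacked prices at step $s$.

Suppose the pipeline is driven by arbitrary prices $\lambda_s$, producing $x_s$ and $b_s$. With $e_s=\|\lambda_s-f_s^\theta(b_s)\|$, (A2) gives
$$\|b_{s+1}-b_{s+1}^\theta\|\le\rho\|b_s-b_s^\theta\|+\Gamma^2e_s,\qquad\|x_s-x_s^\theta\|\lesssim e_s+\|b_s-b_s^\theta\|.\tag{3}$$
For type (P), use the prices of $h_{\theta'}$. Then (3) gives $\|x_t^\theta-x_t^{\theta'}\|\lesssim\rho^t\Lambda\sqrt n\|\theta-\theta'\|$, and (F4) finishes the proof.

For type (L) we must avoid the factor $\sqrt p$, although the features are evaluated at budgets that depend on $\theta$. We may assume $\Theta'$ is finite. Put $\mathfrak g=rH\sqrt n$. The estimate $\mathrm E\|\sum_i\phi_i\zeta_i^\top\|_F\le(M\sum_i\|\phi_i\|^2)^{1/2}$ shows that, for fixed $b,b'$,
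$$w(\{f_s^\vartheta(b)\}_{\vartheta\in\Theta'})\le\mathfrak g,\qquad w(\{f_s^\vartheta(b)-f_s^\vartheta(b')\}_{\vartheta\in\Theta'})\le\min\{2\mathfrak g,\Gamma\sqrt M\|b-b'\|\}.\tag{4}$$

*Nets.* For every finite set $A$ and every $\omega\in(0,1]$, delay the sequence from (F3) by $\lceil\log_2(1/\omega)\rceil$ levels, repeating its first set. This fixes enumerated nets $U_k(A,\omega)$ with $|U_0|=1$ and
$$\log_2|U_k|\le\omega2^k,\qquad\sum_k2^{k/2}\mathrm{dist}(a,U_k)\le C\omega^{-1/2}w(A)\quad(a\in A).\tag{5}$$

*Approximate runs.* For $\theta\in\Theta'$ we construct runs $(\lambda_s^k,x_s^k,b_s^k)$ at all levels $k\ge0$, by induction on $s$. Each starts from the true initial budgets. Given the budgets at step $s$, put
$$d_{s,0}(\vartheta)=f_s^\vartheta(b_s^0),\qquad d_{s,j}(\vartheta)=f_s^\vartheta(b_s^j)-f_s^\vartheta(b_s^{j-1})\quad(j\ge1).$$
Let $A_{s,j}=d_{s,j}(\Theta')$ and $\omega_{s,j}=(s(j+1))^{-2}$. For $j\le k$, let $a_{s,j}^k$ be a point of $U_k(A_{s,j},\omega_{s,j})$ nearest to $d_{s,j}(\theta)$. Run step $s$ at level $k$ with price $\lambda_s^k=\sum_{j\le k}a_{s,j}^k$.

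*Counting.* The sets $A_{s,j}$ with $j\le k$ are determined by $b_s^0,\dots,b_s^k$. By induction on $s$, the runs at levels up to $k$ are therefore determined by the positions of the points $a_{s,j}^{k'}$ in their nets, for $j\le k'\le k$. As $\theta$ varies, the binary logarithm of the number of values of $x_t^k$ is at most
$$\sum_{k'\le k}2^{k'}\sum_{s,j}\omega_{s,j}\le2^{k+1}(\pi^2/6)^2\le2^{k+3}.$$
The level-zero run does not depend on $\theta$.

*Errors.* Define
$$E_s=\sum_k2^{k/2}\|\lambda_s^k-f_s^\theta(b_s^k)\|,\qquad\Sigma_s=\sum_k2^{k/2}\|b_s^k-b_s^\theta\|.$$
By (3), $\Sigma_1=0$ and $\Sigma_{s+1}\le\rho\Sigma_s+\Gamma^2E_s$. We have $f_s^\theta(b_s^k)=\sum_{j\le k}d_{s,j}(\theta)$ and $\|b_s^j-b_s^{j-1}\|\le2^{-(j-1)/2}\Sigma_s$. So (4) and (5) give
$$E_s\le Cs\sum_{j\ge0}(j+1)w(A_{s,j})\lesssim s\Big(\mathfrak g+\sum_{j\ge1}j\min\{\mathfrak g,2^{-j/2}\Sigma_s\}\Big)\lesssim s\,\mathfrak g\ln^2(e+\Sigma_s/\mathfrak g).$$

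First use $\ln^2x\le x$ for $x\ge e$. It gives $e+\Sigma_{s+1}/\mathfrak g\lesssim s(e+\Sigma_s/\mathfrak g)$, and hence $\ln(e+\Sigma_s/\mathfrak g)\lesssim s^2$. Substituting this back gives $E_s\lesssim s^5\mathfrak g$. Since $\rho>1$,
$$E_t+\Sigma_t\lesssim\mathfrak g\sum_{s\le t}\rho^{t-s}s^5\lesssim\rho^t\mathfrak g.$$
By (3), $\sum_k2^{k/2}\|x_t^k-x_t^\theta\|\lesssim\rho^t\mathfrak g$ for every $\theta$. The sets of possible values of $x_t^k$, delayed by three levels, are admissible. Now apply (F3). ∎

### B.3 Proof of Theorem 6.1

Feasibility was shown in Section 4.2. Given $Q>0$, put $r=\min\{1,1/Q\}$. If $Q\le1$, use $\Theta$ itself as the only part. Otherwise cover it using (F4). In both cases Lemma B.1 gives
$$\ln\mathcal N_t\le2p\ln(1+Q),\qquad w_t\le C_1\rho^trH\sqrt n.$$

For (1), take $\nu=\mu$ and $Q=C_0\rho^tH\sqrt n/p$. Strong convexity at a midpoint gives $\mu D^2/8\le GD/2$. Thus $D\le4G/\mu$ and $\bar G\le5G$. Moreover,
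$$(\mu/G)w_t\le p\min\{Q,1\}\le p\ln(1+Q)/\ln2.$$
Proposition 6.2 now gives (1).

For (2), take $Q=C_0'\rho^NH$ and let $\alpha$ be the square root in (2). If $\alpha>1$, use $\mathrm{Ex}\le GDN$. Otherwise take $\nu=\alpha G/D$. Then $\bar G\le2G$ and $w_t/n\le D\min\{Q,1\}/\sqrt n\le CD\alpha$. Every term of Proposition 6.2 after $2\mathcal E$ is at most $CGDN\alpha$. ∎

## C Proofs of the Lower Bounds in Section 6

Put $\gamma=\min\{1,\rho-1\}$ and $\varepsilon^2=\gamma/64$.

### C.1 The Instances

Let $l(x,c)=\frac12(x-a)^2$, where $a\in[3,5]$ is part of the context. Since $a\ge3$, the layer is
$$X=\min\{b,\mathrm{clip}(a-\lambda,0,3)\}.$$
Fix a reference plan $\bar x_t=2$, except that one construction below uses $\bar x_1=3$. The budget is $B=\sum_t\bar x_t$. Call the last $m$ steps *late*.

An episode is determined by a *cell* $J$, drawn from a known distribution on a finite set, and a sign $\xi$ with $\mathrm E[\xi\mid J]=\Delta\sigma(J)$. Here $0<\Delta\le1$. The unknown function $\sigma$ takes values in $\{0,\pm1\}$ and is drawn once from a prior. Every context shows $J$. We set $a_t=\bar x_t+2$ before the late steps and $a_t=4+\xi$ during them.

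Define the saving $u_t=\bar x_t-x_t$ and the surplus
$$y_t=\sum_{i<t}u_i=b_t-\sum_{i\ge t}\bar x_i.$$
Let $Y=y_{N-m+1}$ and $U=\sum_{t>N-m}u_t$. Feasibility means $Y+U\ge0$. The cost relative to the reference plan is
$$R=2Y+(2+\xi)U+\tfrac12\sum_tu_t^2.\tag{6}$$

**Lemma C.1.** *Let $s=\Delta/16$ and $\bar\sigma=\mathrm E[\sigma(J)\mid S,J]$, where $J$ is the test cell. Suppose that:*

*(a) $\mathrm E\bar\sigma^2\le2\varepsilon^2\,\mathrm E\sigma(J)^2$.*

*(b) There is $V\ge\gamma ms$ such that, for each $\sigma$, some $h_\theta$ achieves $Y=-U=V\sigma(J)$ and $\sum_tu_t^2\le16sV\sigma(J)^2$ in every episode.*

*Then every learner has expected excess cost at least $\varepsilon^2m\Delta^2\,\mathrm E\sigma(J)^2$, on average over the prior.*

*Proof.* Put $\bar\xi=\Delta\bar\sigma$. Subtract the nonnegative quantity $(2+\xi-\bar\xi)(Y+U)$ from (6), and use $\sum_tu_t^2\ge U^2/m$. This gives
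$$R\ge(\bar\xi-\xi)Y+\bar\xi U+\frac{U^2}{2m}\ge(\bar\xi-\xi)Y-\frac{m\bar\xi^2}2.$$
The learner's $Y$ depends only on $S$, $J$ and its own randomness, so the first term has mean zero. By (a), its mean relative cost is at least $-\varepsilon^2m\Delta^2\mathrm E\sigma(J)^2$.

By (b), the comparator's mean relative cost is at most
$$(-\Delta V+8sV)\,\mathrm E\sigma(J)^2\le-2\varepsilon^2m\Delta^2\,\mathrm E\sigma(J)^2.$$
Subtracting proves the lemma. ∎

**An information bound.** Suppose the prior has independent components governing disjoint sets of cells. Suppose one component $\iota$ always makes $\sigma$ nonzero on cells of total probability $\pi_0$. Then
$$I(\iota;S)\le n\pi_0\Delta^2.\tag{7}$$
To see this, condition on the other components and compare with the law in which all cells governed by $\iota$ are unbiased. That law does not depend on $\iota$, and a sign of mean $\pm\Delta$ has relative entropy at most $\Delta^2$ from a fair sign.

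We call the following the *sign prior*. The cell $J=(j,h)$ is uniform on $[p']\times[k]$ with $p'k\le n$, the values of $\sigma$ are independent fair signs, and $\Delta^2=\varepsilon^2p'k/n$. By (7), each sign has mutual information at most $\varepsilon^2$ with $S$. Pinsker's inequality gives $\mathrm E\bar\sigma^2\le2\varepsilon^2$, which is (a).

**Steering the surplus.** Let $\chi_t$ be a $\rho$-Lipschitz function, possibly depending on $J$, and use the price
$$f=a_t-2+\chi_t(y_t)-y_t\qquad(t\ge2).\tag{8}$$
The budget update is $\max\{0,\mathrm{clip}(b-a_t+f,b-3,b)\}$, and $b-a_t+f$ equals $\chi_t(y)$ plus a constant. Maxima and minima preserve Lipschitz constants, so (A2) holds.

Moreover $y_{t+1}=\chi_t(y_t)$ whenever $|\chi_t(y_t)-y_t|\le1$ and $|\chi_t(y_t)|\le N-t$, because no constraint then alters the action. Both conditions hold in all runs used below.

**The linear schedule.** Let $N=2+r+2m$ with $r\ge0$, and let $s\le1/2$. Put $v=s\rho^{-r}$ and $V=s(1+\gamma m)\le2ms$. After step 2, use the following linear maps $\chi_t$.

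1. For $r$ steps, multiply the surplus by $\rho$.
2. In the $i$-th of the next $m$ steps, multiply it by $(1+i\gamma)/(1+(i-1)\gamma)\le\rho$.
3. In a late step with $i$ steps left, multiply it by $1-1/i$.

If $y_3=v\varrho$ with $|\varrho|\le1$, the surplus grows to $s\varrho$, then linearly to $V\varrho$, and is spent in $m$ equal parts. Thus
$$Y=-U=V\varrho,\qquad\sum_{t\ge3}u_t^2=A\varrho^2,\qquad A\le s^2+m\gamma^2s^2+V^2/m\le3sV.\tag{9}$$
Setting the last price to zero, as Yang and Ren do, gives the same runs.

All these prices belong to the offset $f_0$. The weights will act only at step 1.

### C.2 Proof of Theorem 6.3

Let $\Theta$ be the Euclidean unit ball for type (L), and $[-1,1]^p$ for type (P). Our features do not depend on $b$ and have $\ell_1$ norm at most one, so the two types have $H=1$ and $H=\sqrt p$.

Let $\psi(t)$ be the $t$-th summand of $\Psi(H)$, extended to real $t$. We first prove a lower bound $c_\rho m\psi(r)$ whenever $N=2+r+2m$ with $m\ge1$ and $r\ge0$. Put $Q=\rho^rH\sqrt n/p$, and let $Q_0\ge4$ be a sufficiently large constant depending on $\rho$.

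**Storing signs in the weights.** Suppose the positive integers $p'\le p$ and $k$ satisfy
$$p'k\le n,\qquad2^k-1\le\rho^r,\qquad p'(2^k-1)\sqrt k\le pQ.\tag{10}$$
Use the sign prior and the linear schedule with $s=\Delta/16$. In cell $(j,h)$, let the first price be $2+\theta_j$. The comparator has
$$\theta_j=v\sum_{h=1}^k2^{h-1}\sigma(j,h)\quad(j\le p'),$$
and its other weights are zero.

By (10), $|\theta_j|\le s$. For type (L), the bound $s\le\sqrt{p'k/n}$ gives
$$\|\theta\|_2\le\frac{p'(2^k-1)\sqrt k}{\rho^r\sqrt n}\le1.$$
So $\theta\in\Theta$ in both cases, and $y_2=\theta_j$.

Distinct sign patterns give values of $\theta_j$ at least $2v$ apart. Hence there is a 1-Lipschitz function $\chi_2$, depending only on $h$, that sends each such value to $v$ times its $h$-th sign. Then $y_3=v\sigma(J)$ and $u_1^2+u_2^2\le5s^2$. Together with (9), this verifies (b). Lemma C.1 gives the lower bound $\varepsilon^4mp'k/n$.

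*Case 1: $Q\le Q_0$ or $p\ge n$.* Take $k=1$ and $p'=\lfloor\min\{n,p,pQ\}\rfloor\ge1$. Then (10) holds, and
$$p'/n\ge\tfrac12\min\{1,p/n,pQ/n\}\ge c_\rho\psi(r).$$

*Case 2: $Q>Q_0$, $p<n$ and $\rho^r\ge\sqrt Q$.* Take $p'=p$ and $k=\lfloor\min\{n/p,\frac12\log_2Q\}\rfloor\ge1$. Since $2^k\le\sqrt Q$ and $2^k\sqrt k\le4^k\le Q$, (10) holds. Also $pk/n\ge c_\rho\psi(r)$.

*Case 3: $Q>Q_0$ and $\rho^r<\sqrt Q$.* Here the sample size dominates the logarithm, and we use a different prior. Put
$$p'=\lfloor p/2\rfloor,\qquad\tau=H/\sqrt p,\qquad K=\lfloor(H\sqrt n/p)^{1/3}\rfloor\ge\lfloor Q^{1/6}\rfloor.$$
Let $J=(j,h)$ be uniform on $[p']\times[K]$. Draw independent uniform indices $\iota_j\in[K]$, and set
$$\sigma(j,h)=\mathbf 1\{h=\iota_j\},\qquad\Delta^2=\varepsilon^2p'K\ln K/n.$$
Since $K^3\le\tau\sqrt{n/p}$, we have $\Delta\le\tau/K^2\le1$.

By (7), $I(\iota_j;S)\le\varepsilon^2\ln K$. Apply Fano's inequality to a draw from the posterior of $\iota_j$. For $Q_0$ large enough,
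$$\mathrm E\sum_h\Pr(\iota_j=h\mid S)^2\le\varepsilon^2+\frac{\ln2}{\ln K}\le2\varepsilon^2.$$
Dividing by $K$ gives (a), since $\mathrm E\sigma(J)^2=1/K$.

For (b), take $\bar x_1=3$ and the linear schedule with $s=\Delta/16$. At step 1 in cell $(j,h)$, use the offset $2+v-vh^2$. Place the feature $vK^2\tau^{-1}(2h/K,-1)$ in the $j$-th pair of coordinates. Its $\ell_1$ norm is at most $3vK^2/\tau\le1$.

The comparator's $j$-th pair is $\tau(\iota_j/K,\iota_j^2/K^2)$, and any unused weight is zero. All entries lie in $[0,\tau]$, so $\theta\in\Theta$. Its first price is $2+v-v(\iota_j-h)^2$. Since $a_1=5$, the action is $3-v$ if $h=\iota_j$ and is clipped to $3$ otherwise. Thus $u_1=v\sigma(J)$.

With $\chi_2(y)=y$, (9) verifies (b). Lemma C.1 gives the lower bound $\varepsilon^4mp'\ln K/n\ge c_\rho m\psi(r)$.

**Choosing $m$.** The function $\psi$ is nondecreasing and satisfies $\psi(t+1)\le\rho\psi(t)$. It is log-concave because $\ln(1+e^x)$ is.

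Let $j$ be the largest integer in $[0,N]$ with $\psi(N-j)\ge\rho^{-4}\psi(N)$. Then $j\ge4$. If $j<N$, log-concavity gives $\psi(N-i(j+1))\le\rho^{-4i}\psi(N)$ for all integers $i\ge0$. Whether or not $j<N$, it follows that
$$\Psi(H)\le\frac{(j+1)\psi(N)}{1-\rho^{-4}}.$$
Take $m=\lfloor(j-2)/2\rfloor$. Then $j+1\le6m$ and $r=N-2-2m\ge N-j$. Hence $m\psi(r)\ge c_\rho\Psi(H)$. ∎

The offset is only a convenience. For $t\ge2$ it can be clipped to $[0,5]$ without changing any action, and at step 1 it already lies in that interval. It can then be treated as one more bounded feature with weight 1.

### C.3 Proof of Proposition 6.4

Here $\rho=4$ and $\gamma=1$. For $\theta\in[-1,1]^{q\times q}$, consider
$$f_\theta=\alpha_0-y+\mathrm{clip}(\alpha_1-4|y-\alpha_2|,-\ell,\ell)+\mathbf 1^\top[\theta e+e']_+.$$
The context supplies $\alpha_0,\alpha_1,\alpha_2$, the level $\ell\ge0$, the vectors $e,e'$, and the remaining reference budget, so $y$ is linear in the inputs. Since $\mathrm{clip}(x,-\ell,\ell)=[x+\ell]_+-[x-\ell]_+-\ell$, this is a ReLU network of the stated size. The argument after (8) verifies (A2).

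Put $m=\lfloor(N-1)/3\rfloor$, $p'=\min\{p,n\}$ and $k=\lfloor\min\{m,n/p'\}\rfloor$. Use the sign prior with $s=\Delta/16$, and identify each $j\in[p']$ with a matrix position $(j_1,j_2)$.

At step 1, take $\alpha_0=1$, $\ell=0$, $e=\mathbf e_{j_2}$ and $e'=2\mathbf e_{j_1}-\mathbf 1$. The price is then $2+\theta_j$. At later steps take $e=e'=0$ and $\alpha_0=a_t-2$, which gives a price of the form (8). In particular $\Lambda=1$.

The tent map $T(y)=3s-4|y|$ sends each of $[s/2,s]$ and $[-s,-s/2]$ onto $[-s,s]$. Choosing preimages backwards gives a weight $\theta_j$ with
$$\sigma(j,h)\,T^{h-1}(\theta_j)\in[s/2,s]\quad\text{for all }h\le k.$$

In cell $(j,h)$, apply $T$ at steps $2,\dots,h$, using $(\alpha_1,\alpha_2,\ell)=(3s,0,s)$. Afterwards take $(\alpha_1,\alpha_2)=(4N,N)$, which applies $\mathrm{clip}(4y,-\ell,\ell)$. Choose the levels as follows.

1. Keep $\ell=s$ through step $N-2m$, which is at least $h+1$.
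2. Raise $\ell$ by $s$ in each of the next $m$ steps, reaching $V=(m+1)s$.
3. Lower $\ell$ by $V/m$ in each late step.

After each of these steps the surplus is $\ell\sigma(J)$. Hence $Y=-U=V\sigma(J)$, and
$$\sum_tu_t^2\le4ms^2+ms^2+V^2/m\le7sV.$$
Lemma C.1 gives the lower bound $\varepsilon^4mp'k/n$. Finally, $m\ge N/6$ and $p'k\ge\frac12\min\{pm,n\}$. ∎

### C.4 Proof of Proposition 6.5

Use the linear schedule with $m=\lfloor(N-2)/2\rfloor\ge N/5$ and $s=1/2$. The first price is $2+v\theta$. There are three cells $0,+,-$, with probabilities $\frac12,\frac14,\frac14$. Take $\chi_2(y)=y$ in cell $0$, and $\chi_2(y)=\pm(v-|y|)$ in cells $\pm$.

Let $\sigma(\pm)=0$, let $\sigma_0=\sigma(0)$ be a fair sign, and put $\Delta=1/(2\sqrt n)$. By (6) and (9), the expected relative cost of $h_\theta$ is
$$-\tfrac12\Delta V\sigma_0\theta+\tfrac14\big[(A+3v^2)\theta^2+(A+v^2)(1-|\theta|)^2\big].$$
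The bracket is even in $\theta$ and is minimized at
$$|\theta|=\theta_0:=\frac{A+v^2}{2A+4v^2}\ge\frac14.$$
Every $\theta$ with $\sigma_0\theta\le0$ therefore costs at least $\Delta V/8$ more than $\sigma_0\theta_0$.

By (7), $I(\sigma_0;S)\le1/8$. Pinsker's inequality gives $\mathrm E\,|\mathrm E[\sigma_0\mid S]|\le1/2$. So every selection rule has $\sigma_0\tilde\theta\le0$ with probability at least $1/4$. Its excess cost is always nonnegative, and hence its expected excess cost is at least $\Delta V/32\ge c_\rho N/\sqrt n$. ∎
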